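\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccut}{\set{C}_{\mathrm{cut}}}

\begin{document}
\title{Capacity for Half-Duplex Line Networks with Any Number of Sources and a Common Alphabet of at Least Two Transmission Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noise-free half-duplex line networks in which every node may have its own message for the sink. We determine the capacity region for networks of any length whose nodes share an alphabet of $q\ge2$ transmission symbols and one idle symbol. For $q\ge3$ it is the cut-set region. For $q=2$ a single auxiliary random variable at the last relay is enough. For two sources, namely the first node and one relay, we also find all $q\ge1$ and all relay positions for which the cut-set bound is tight. The capacity region for $q=1$ with a source in the middle of the cascade remains open.
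\end{abstract}

\section{Introduction}
A half-duplex relay can convey information through its choice of the slots in which it transmits. This gain over a fixed schedule was observed in \cite{kra04,kra07}, and it appears in the capacity of the degraded half-duplex relay channel \cite{VWL07}. A relay that only forwards data has a schedule which its predecessor can compute and avoid. A relay that puts its own message into the schedule is unpredictable. Its predecessor then wastes transmissions, and each wasted transmission is a slot in which the predecessor could have listened.

For noise-free cascades with one source, the capacity was found in \cite{LHK08,LHK12} by means of timing codes; see \cite{KL13} for an approach through constrained coding. For several sources, \cite{LHK12} gives an inner bound in which each relay sends its own message only in the values of its symbols, and shows that it meets the cut-set bound when the relay rates are below certain thresholds. The closest work is that of Lutz, Kramer and Hausl \cite{LKH10}, who study two sources, the second being the first or the last relay. They leave the other positions open. We know of no later solution, and of no complete characterization for three or more sources.

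In this paper every node may be a source. For a common alphabet of $q\ge2$ transmission symbols we determine the whole capacity region (Theorem~\ref{th:main}). For $q\ge3$ it is the cut-set region, and this remains true for unequal alphabets of at least three transmission symbols (Theorem~\ref{th:cut}). In particular, the open problem of \cite{LKH10} is solved for all $q\ge2$: a second source in the middle of the cascade attains the cut-set bound. For $q=1$ it does not (Theorem~\ref{th:two}). For arbitrary alphabets we obtain the capacity region when the first and the last relay are both sources. This contains the two settings of \cite{LKH10} and corrects a missing conditioning in \cite[Th.~2]{LKH10}.

We use the timing code of \cite{LHK08,LHK12}, and the erasure and superposition codes of \cite{LKH10}. The new step is to keep track of the number of message bits that determine the schedule of a node. However many sources there are, the schedules of all downstream nodes can be made to depend on the \emph{same} bit stream, of rate at most one. Hence, a node that forwards at least one bit per use can predict all of them. A node that forwards less can predict them for part of the time, and for $q\ge3$ it has enough spare slots to use an erasure code for the rest. For $q=2$ a gap remains between these two regimes. We close it by reversing the usual order of coding in every fourth block, where the codeword of the last relay is fitted to the schedule of its predecessor.

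\section{Network Model}
We use the model of \cite{LKH10}. The nodes are $0,\dots,m$ with $m\ge2$, and node $m$ is the sink. Node $l<m$ sends $X_l\in\set{Q}_l\cup\{\N\}$, where $\N$ is the idle symbol and $q_l=|\set{Q}_l|\ge1$. With $X_m=\N$, node $l\ge1$ receives
\begin{equation}
Y_l=\begin{cases}X_{l-1},&X_l=\N,\\ X_l,&X_l\ne\N.\end{cases}
\end{equation}
The messages $W_0,\dots,W_{m-1}$ are independent and uniform. At time $i$, node $l$ sends $X_{li}=f_{li}(W_l,Y_l^{i-1})$, where $Y_0$ is constant. The sink estimates all messages from $Y_m^n$. A vector $\ul R=(R_0,\dots,R_{m-1})$ is achievable if there is a sequence of codes with lengths $n\to\infty$, messages of $nR_l+o(n)$ bits and vanishing average error probability. The capacity region $\set C$ is the set of achievable vectors. A node that is not a source has rate zero.

Logarithms are to base 2, and $h$ is the binary entropy function. We write
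\begin{align*}
S_l&=R_0+\dots+R_l, & g_l(p)&=h(p)+p\log q_l,\\
L_l&=\log(q_l+1), & \rho_l&=q_l/(q_l+1).
\end{align*}
The largest entropy of an input with $\Pr[X_l\ne\N]=p$ is $g_l(p)$. This function is strictly concave, with maximum $L_l$ at $p=\rho_l$. Define
\begin{equation}
\phi_l(s,t)=\max_{p\in[0,1]:\ (1-t)p\le s}(1-t)g_l(p).
\label{eq:phi}
\end{equation}
The function $\phi_l$ is continuous on $[0,1]^2$ and nondecreasing in $s$. It is nonincreasing in $t$, because $g_l$ is concave and $g_l(0)=0$. Also $\phi_l(s,t)\le(1-t)L_l$. We drop the index of $q,g,L,\rho,\phi$ when all alphabets have the same size.

The cut-set region $\Ccut$ is the union, over all input distributions, of the vectors with $S_l\le H(Y_{l+1}|X_{l+1})$ for $0\le l<m$. As in \cite{LHK12}, $\ul R\in\Ccut$ if and only if there are $t_0,\dots,t_{m-1}\in[0,1]$ such that, with $t_m=0$,
\begin{equation}
S_l\le\phi_l(t_l,t_{l+1}),\qquad 0\le l<m.
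\label{eq:cut}
\end{equation}
For one direction, put $t_l=\Pr[X_l\ne\N]$ and note that $H(Y_{l+1}|X_{l+1})=(1-t_{l+1})H(X_l|X_{l+1}=\N)$. For the other, generate $X_{m-1},\dots,X_0$ in this order. Let $X_l$ be idle if $X_{l+1}\ne\N$. Otherwise let it be a uniform transmission symbol with the probability $p$ that attains $\phi_l(t_l,\Pr[X_{l+1}\ne\N])$, and idle with probability $1-p$. Then $\Pr[X_l\ne\N]\le t_l$ and $H(Y_{l+1}|X_{l+1})\ge\phi_l(t_l,t_{l+1})$ for all $l$.

\section{The Nodes Have at Least Three Symbols}
\begin{theorem}\label{th:cut}
If $q_l\ge3$ for $0\le l\le m-2$, then the capacity region of the line network in which all nodes $0,\dots,m-1$ are sources is $\set C=\Ccut$.
\end{theorem}

We build the code from the sink backwards. Fix $\ul R$. An \emph{$l$-code} of length $n$ is a code for the nodes $l,\dots,m$ in which node $l$ ignores its input and holds from the start a uniform string $M$ of $nS_l+o(n)$ bits. Each later relay $v$ has its own $nR_v+o(n)$ bits, and the sink decodes everything.

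We say that \emph{$\Pi_l(t,c)$ holds} if there is a sequence of $l$-codes, with $n\to\infty$ and vanishing error probability, in which
\begin{itemize}
\item node $l$ is always idle in a set of at least $n(1-t)-o(n)$ slots, called the \emph{window}, and
\item the window is a function of at most $nc+o(n)$ bits of $M$ in fixed positions, called the \emph{control word}.
\end{itemize}
We call $c$ the control rate. By reordering, we may take the control word to be a prefix of $M$. Any statement $\Pi_0(t,c)$ implies $\ul R\in\set C$. With $R_m=0$, the statement $\Pi_m(0,0)$ holds trivially, since the sink always listens. Moreover,
\begin{equation}
\Pi_l(t,c)\Rightarrow\Pi_l(t',c')\quad\text{if } t'\ge t,\ c'\ge\min\{c,S_l\}.
\label{eq:mono}
\end{equation}

Three conventions are used below. First, windows are shrunk to a size that does not depend on the message. Second, mismatches of $o(n)$ between string lengths are removed by freezing message bits. By averaging, some frozen value does not increase the error probability. Third, when a code is repeated, the number of repetitions tends to infinity so slowly that the sum of the error probabilities still vanishes. Each decoding step is analyzed with all earlier decisions replaced by their true values, which suffices to bound the probability of a first error.

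The first lemma is the timing code of \cite{LHK12}, with a particular ordering of the bits.

\begin{lemma}\label{le:timing}
If $\Pi_{l+1}(t,c)$ holds and $c\le S_l\le\phi_l(s,t)$, then $\Pi_l(s,\max\{c,1-t\})$ holds.
\end{lemma}
\begin{IEEEproof}
Node $l$ splits its string into $M_1,\dots,M_K$, each of $nS_l+o(n)$ bits. In block $b=1,\dots,K$, the nodes $l+1,\dots,m$ run the given code. The string of node $l+1$ is $M_b$ followed by fresh bits of its own. Since $c\le S_l$, the control word is a prefix of $M_b$. Thus node $l$ knows the window, which has $n'=n(1-t)+o(n)$ slots. In an initial block $0$, node $l+1$ is idle and a fixed window is used.

Node $l$ sends $M_{b+1}$ in block $b<K$ and is idle in block $K$. Let $p$ attain \eqref{eq:phi} and let $w=\lfloor pn'\rfloor$. The first bits of $M_{b+1}$, at most $\log\binom{n'}{w}\le n'$ of them, select $w$ slots of the window. The remaining bits select the symbols sent in these slots. This is possible because
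\[
\log\binom{n'}{w}+w\log q_l=n\phi_l(s,t)+o(n),
\]
and node $l+1$ receives $M_{b+1}$ without error.

Node $l$ transmits in $w\le ns+o(n)$ slots of the block. These are determined by the first $nc+o(n)$ bits of $M_b$ and at most $n'$ leading bits of $M_{b+1}$. Both are prefixes. Hence, the first $n\max\{c,1-t\}+o(n)$ bits of each $M_b$ determine all idle slots of node $l$.
\end{IEEEproof}

In the second lemma, node $l$ knows the window only for a fraction $\sigma$ of the time. The case $\sigma=0$ is the erasure coding step of \cite{LKH10}.

\begin{lemma}\label{le:partial}
Suppose that $\Pi_{l+1}(t,c)$ holds, $S_l\le(1-t)L_l$, $0\le\sigma\le1$ and $\sigma c\le S_l$. Then $\Pi_l(d,S_l)$ holds with
\[
d=\rho_l\,(1-\sigma+\sigma S_l/L_l).
\]
\end{lemma}
\begin{IEEEproof}
Shrink the window to density $p=S_l/L_l$. Join $J$ copies of the given code into a frame of length $\nu=nJ$, where $J\to\infty$ slowly. In frame $b$, node $l+1$ forwards a string $M_b$ of $\nu S_l+o(\nu)$ bits of node $l$, together with its own bits. Since $\sigma c\le S_l$, we can fill the control words of the first $\lfloor\sigma J\rfloor$ copies with bits of $M_b$. Let $D_1$ be the union of the windows of these copies, and $D_2$ the union of the other windows. Then $|D_1|=\sigma p\nu+o(\nu)$ and $|D_2|=(1-\sigma)p\nu+o(\nu)$. Node $l+1$ knows both sets, and node $l$ knows $D_1$. The first and last frames are treated as in Lemma~\ref{le:timing}.

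In frame $b$, node $l$ sends $M_{b+1}$ in two parts. During the first $\lfloor\sigma J\rfloor$ copies it is idle outside $D_1$, and in $D_1$ it sends a word with exactly $\lfloor\rho_l|D_1|\rfloor$ transmission symbols. This conveys $|D_1|L_l-o(\nu)$ bits.

In the remaining $\nu'$ slots of the frame, it sends a codeword from a random codebook with independent uniform entries in $\set Q_l\cup\{\N\}$. The codebook carries $\max\{0,\lfloor|D_2|L_l-\sqrt\nu\rfloor\}$ bits. The set $D_2$ does not depend on the codebook. So the probability that another codeword agrees with the chosen one on $D_2$ is at most $2^{-\sqrt\nu}$. If the chosen codeword has more than $\rho_l\nu'+\nu^{2/3}$ transmission symbols, node $l$ stays idle instead and we count an error. This also has vanishing probability, so a good codebook exists.

The two parts carry $\nu pL_l+o(\nu)=\nu S_l+o(\nu)$ bits. Node $l$ transmits in at most $\nu d+o(\nu)$ slots per frame, and its idle slots are a function of its whole string.
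\end{IEEEproof}

Repeated use of Lemma~\ref{le:partial} takes care of an initial segment of the cascade that carries a low rate.

\begin{lemma}\label{le:low}
Let $1\le j\le m-1$, and let
\[
\theta=\begin{cases}
1,&\text{if } q_0,\dots,q_{j-1}\ge3,\\
0.92,&\text{if } q_0=\dots=q_{j-1}=2,\\
(\sqrt5-1)/2,&\text{if } q_0=\dots=q_{j-1}=1.
\end{cases}
\]
In each of these cases, if $\Pi_j(t,1)$ holds and $S_{j-1}\le\min\{\theta,(1-t)L_{j-1}\}$, then $\ul R\in\set C$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{le:partial} for $l=j-1,\dots,0$ with $c=1$ and $\sigma=S_l\le1$. Step $l$ yields $\Pi_l(d_l,1)$, where
\[
d_l=\rho_l(1-S_l+S_l^2/L_l).
\]
The first step is allowed by assumption. Since $S_{l-1}\le S_l$, each further step is allowed if $(1-d_l)L_{l-1}\ge S_l$.

In the first case $L_l,L_{l-1}\ge2$, and $1-d_l\ge S_l-S_l^2/2\ge S_l/2$, as required. In the other two cases the condition reads $f(S_l)\ge0$, where
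\[
f(S)=L+qLS-qS^2-(q+1)S.
\]
This function is concave and $f(0)>0$. For $q=2$ we have $f(0.92)=2.84\log3-4.4528>0$. For $q=1$ we have $f(\theta)=1-\theta-\theta^2=0$. Thus $f\ge0$ on $[0,\theta]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cut}]
Let \eqref{eq:cut} hold. Lemma~\ref{le:timing}, applied to $\Pi_m(0,0)$, gives $\Pi_{m-1}(t_{m-1},1)$. As long as $S_l\ge1$, the same lemma turns $\Pi_{l+1}(t_{l+1},1)$ into $\Pi_l(t_l,1)$. We arrive at $\Pi_j(t_j,1)$, where $j=0$ or $S_{j-1}<1$. If $j=0$ we are done. Otherwise $S_{j-1}\le(1-t_j)L_{j-1}$ by \eqref{eq:cut}, and Lemma~\ref{le:low} applies. The converse is the cut-set bound, which is also contained in Section~\ref{sec:conv}.
\end{IEEEproof}

\begin{remark}
The inner bound stated in \cite[Sec.~IV-C]{LHK12} adds the conditions $R_l\le t_l\log q$ for the relays, where $t_l$ is the fraction of slots in which relay $l$ transmits. For some source placements, these points and time-sharing account for much or all of $\Ccut$. We do not rely on that bound. The schedule of node $l$ is placed inside the window of node $l+1$, so it can depend on $W_l$ through the later schedules even if node $l$ puts $W_l$ only into symbol values. The control rate accounts for this dependence.
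\end{remark}

\begin{example}
Let $q=3$ and let $m$ be arbitrary. Choose $t_{m-1}=3/4$ and $t_l=1/2$ for $l<m-1$. Then \eqref{eq:cut} holds whenever $R_0+\dots+R_{m-2}=1/2$ and $R_{m-1}=3/2$. So the last link can run at its full rate of two bits per use, while the first $m-1$ nodes share half a bit in any proportion. The rate of the last relay exceeds the $\frac34\log3\approx1.19$ bits that its symbol values carry.
\end{example}

\section{The Nodes Have at Least Two Symbols}
Define
\begin{equation}
\set R=\bigcup\left\{
\begin{array}{l}
S_{l-1}\le H(Y_l|X_l),\quad 1\le l\le m-2\\
S_{m-2}\le H(Y_{m-1}|X_{m-1},U)\\
R_{m-1}\le H(Y_m|U)\\
S_{m-1}\le H(Y_m)
\end{array}\right\},
\label{eq:region}
\end{equation}
where the distributions range over $P_{X_0\cdots X_{m-2}U}P_{X_{m-1}|U}$ and $U$ takes at most four values.

\begin{theorem}\label{th:main}
If $q_0=\dots=q_{m-1}\ge2$, then the capacity region of the line network in which all nodes $0,\dots,m-1$ are sources is
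\[
\set C=\set R.
\]
For arbitrary $q_0,\dots,q_{m-1}\ge1$ we have $\set C\subseteq\set R$, and the two regions agree on the vectors with $R_l=0$ for $l\notin\{0,1,m-1\}$.
\end{theorem}

\begin{remark}\label{re:corr}
For the sources $0$ and $m-1$, the region stated in \cite[Th.~2]{LKH10} has $H(Y_{m-1}|X_{m-1})$ in the second line of \eqref{eq:region}. The conditioning on $U$ is needed, since the last relay knows the cloud center before it listens. Example~\ref{ex:corr} shows that the region without it contains rates that are not achievable.
\end{remark}

We will work with an explicit form of $\set R$. For $1\le k\le m-1$, let $\set R_k$ be the set of $\ul R$ for which there are numbers $t_l$ satisfying \eqref{eq:cut} and a finitely valued random pair $(A,B)\in[0,1]^2$ such that
\begin{align}
\E A&=t_{k-1},\qquad \E B=t_k,\label{eq:k0}\\
S_{k-1}&\le\E[(1-B)g_{k-1}(A)],\label{eq:k1}\\
R_k&\le\E g_k(B),\label{eq:k2}\\
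S_{m-1}&\le g_{m-1}(t_{m-1}).\label{eq:k3}
\end{align}

\begin{lemma}\label{le:explicit}
Each $\set R_k$ is compact, and $\set R=\set R_{m-1}\subseteq\Ccut$.
\end{lemma}
\begin{IEEEproof}
The pair $(A,B)$ enters through the means of four continuous functions on $[0,1]^2$. By the Fenchel--Eggleston theorem \cite[App.~A]{EK11}, a point in the convex hull of a connected compact subset of $\mathbb R^4$ is a convex combination of four of its points. So four values of $(A,B)$ suffice, and the parameters range over a compact set.

Suppose that $X_{k-1}-U-X_k$ is a Markov chain. Put $A=\Pr[X_{k-1}\ne\N|U]$ and $B=\Pr[X_k\ne\N|U]$. Then
\begin{equation}
\begin{split}
H(Y_k|X_k,U)&\le\E[(1-B)g_{k-1}(A)],\\
H(X_k|U)&\le\E g_k(B).
\end{split}
\label{eq:AB}
\end{equation}
With $t_l=\Pr[X_l\ne\N]$, this gives $\set R\subseteq\set R_{m-1}$. Conversely, let $U=(A,B)$. Given $U$, let nodes $m-2$ and $m-1$ transmit independently with probabilities $A$ and $B$, using uniform symbols. Then \eqref{eq:AB} holds with equality and $H(Y_m)=g_{m-1}(t_{m-1})$. Finally, generate $X_{m-3},\dots,X_0$ as described after \eqref{eq:cut}.
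\end{IEEEproof}

We also use the following standard facts on typical sequences. Here $0<\epsilon'<\epsilon$, and $\eta(\epsilon)\to0$ as $\epsilon\to0$.

\begin{lemma}[{\cite[Chs.~2 and 3]{EK11}}]\label{le:typ}
Let $V,V',V''$ be finitely valued random variables.
\begin{itemize}
\item[(i)] Fix $\ul v,\ul v'$, and draw $\ul V''$ from $\ul v$ through $\prod P_{V''|V}$. The triple is $\epsilon$-typical with probability at most $2^{-n(I(V';V''|V)-\eta(\epsilon))}$.
\item[(ii)] If $\ul v$ is $\epsilon'$-typical and $\ul V'$ is drawn from it through $\prod P_{V'|V}$, then the pair is $\epsilon$-typical with probability tending to one.
\item[(iii)] Let $\ul v$ be $\epsilon'$-typical and $a>I(V;V')+\eta(\epsilon)$. With probability tending to one, one of $2^{na}$ independent words drawn from $\prod P_{V'}$ is $\epsilon$-typical with $\ul v$.
\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{th:main}}
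\subsection{Achievability}
Let $\ul R\in\set R_{m-1}$, with parameters $t_l$ and $(A,B)$. Throughout this subsection $\theta=0.92$. For $q=2$ we have $\phi(0.08,0)=g(0.08)<\theta$, so \eqref{eq:cut} gives
\begin{equation}
S_l\ge\theta\ \Rightarrow\ 1-t_l\le\theta\qquad(q=2).
\label{eq:busy}
\end{equation}
The main work is a code for the last two links.

\begin{lemma}\label{le:tail}
(a) For arbitrary alphabets, $\Pi_{m-2}(t_{m-2},S_{m-2})$ holds.

(b) If $q=2$ and $S_{m-2}\ge\theta$, then $\Pi_{m-2}(t_{m-2},\theta)$ holds.
\end{lemma}
\begin{IEEEproof}
We call node $m-2$ the sender and node $m-1$ the relay, and write $S=S_{m-2}$, $R=R_{m-1}$ and $t=t_{m-1}$. Let $U=(A,B)$. Given $U$, let $Z$ be Bernoulli with mean $A$. Independently, let $X$ be a uniform symbol of $\set Q_{m-1}$ with probability $B$, and idle otherwise. The variable $Z$ indicates a transmission of the sender. The relay observes $\tilde Z$, which equals $Z$ if $X=\N$ and is an erasure otherwise. Put
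\begin{align*}
\tau&=I(Z;X,\tilde Z|U)=\E[(1-B)h(A)]\le1-t,\\
\mu&=\E[(1-B)A]\log q_{m-2},\\
\kappa&=I(U;Z)=h(\E A)-\E h(A),\\
r&=\min\{S,I(U;X)\}.
\end{align*}
Note that $r\le I(U;X)=h(t)-\E h(B)\le h(t)$. Conditions \eqref{eq:k1}--\eqref{eq:k3} say that $S\le\tau+\mu$, $R\le H(X|U)$ and $S+R\le H(X)$. The last two imply
\begin{equation}
S-r+R\le H(X|U).
\label{eq:sat}
\end{equation}

Fix a small $\delta>0$. A string ``of rate $a$'' will have $\lfloor n(1-\delta)a\rfloor$ bits, so a string of rate zero is empty and need not be decoded. Rounding differences are ignored, and the typicality parameters are small compared with $\delta$. Every block has length $n$ and its own independent codebooks.

\textit{Ordinary blocks:} Generate
\begin{itemize}
\item cloud centers $\ul u(j)$ from $\prod P_U$, with $j$ of rate $r$;
\item for each $j$, relay words $\ul x(j,w)$ from $\prod P_{X|U}$, with $w$ of rate $S-r+R$;
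\item for each $j$, patterns $\ul z(j,e)$ from $\prod P_{Z|U}$, with $e$ of rate $\tau'=\min\{\tau,S\}$;
\item symbol words, uniform on $\set Q_{m-2}^n$, with an index of rate $S-\tau'\le\mu$.
\end{itemize}
Both nodes know $j$. The relay sends $\ul x(j,w)$. The sender sends the entries of its symbol word where the pattern is one, and is idle elsewhere. If the pattern has more than $n(\E A+\delta)$ ones, the sender stays idle and we count an error. This event has vanishing probability.

The relay finds $e$ by testing the patterns for typicality with $(\ul u,\ul x,\ul{\tilde z})$. This succeeds with high probability by Lemma~\ref{le:typ}(i), since $\tau'\le\tau$. It sees about $n\E[(1-B)A]$ entries of the symbol word, in positions that are independent of the symbol codebook. They identify the word with high probability, since $S-\tau'\le\mu$. The sink finds $j$ by testing the cloud centers for typicality with $\ul x$, since $r\le I(U;X)$. It then finds $w$, by \eqref{eq:sat}.

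\textit{First scheme:} The sender has strings $M_1,\dots,M_K$ of rate $S$. We use ordinary blocks $b=0,\dots,K$, with $M_0$ and $M_{K+1}$ fixed. In block $b$, the index $j$ is a prefix of $M_b$. The index $w$ consists of the rest of $M_b$ and fresh bits of the relay. The index $e$ is a prefix of $M_{b+1}$, and the rest of $M_{b+1}$ selects the symbol word.

The idle slots of the sender depend only on the prefixes of rate $\max\{r,\tau'\}$. Fix good codebooks, let $n\to\infty$, then $K\to\infty$ and $\delta\to0$, and take a diagonal sequence. We obtain $\Pi_{m-2}(t_{m-2},\max\{r,\tau'\})$, which proves (a). Under the assumptions of (b), we have $\tau\le1-t\le\theta$ by \eqref{eq:busy}. So (b) follows too if $r\le\theta$.

\textit{The remaining case:} Let $q=2$ and $r>\theta$. Then $h(t)>\theta>h(1/3)$. Hence $t>1/3$ and $\tau<2/3$, so that
\begin{equation}
\tau'=\tau,\qquad 4\tau<3r.
\label{eq:room}
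\end{equation}
Further, $\kappa\le h(\E A)-\tau$ and $\mu\le\E A$. Therefore
\begin{equation}
\kappa+r\le\kappa+\tau+\mu\le g(\E A)\le\log3.
\label{eq:kappa}
\end{equation}
In particular, $\kappa<r$. We now use frames $b=0,\dots,K+1$, each made of three ordinary blocks and one \emph{reversed} block. For $1\le b\le K$ the sender has six independent strings:
\[
\begin{array}{c|cccccc}
\text{string}&\mathsf p_b&\mathsf k_b&\mathsf e_b&\mathsf d_b&\mathsf f_b&\mathsf s_b\\ \hline
\text{rate}&\tau&\kappa&3\tau&3r-4\tau&r-\kappa&4(S-r)
\end{array}
\]
The rates are nonnegative by \eqref{eq:room} and \eqref{eq:kappa}, and their sum is $4S$. For other values of $b$ the strings are fixed and known to all nodes.

\textit{Codebooks of the reversed block:} Cloud centers, relay words and symbol words are generated as before. The patterns $\ul z(\mathsf p,\mathsf k)$ are drawn from $\prod P_Z$, independently of the cloud centers. We write a cloud index as $(\mathsf f,i)$, where $i$ has $\lceil n(\kappa+\delta)\rceil$ bits. To keep the rate of the cloud index equal to $r$, we shorten $\mathsf f_b$ by $O(n\delta)$ bits.

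The sender looks for the first $i$ such that $\ul u(\mathsf f_b,i)$ is typical with $\ul z(\mathsf p_b,\mathsf k_b)$, and sets $\mathsf j_b=(\mathsf f_b,i)$. If there is none, it takes the first index and we count an error. By Lemma~\ref{le:typ}(iii), this has vanishing probability. The sender holds all its strings from the start, so it can compute every $\mathsf j_b$ in advance. The index $\mathsf j_0$ is known to all nodes.

\textit{Encoding in frame $b$:}
\begin{itemize}
\item The three ordinary cloud indices together form the string $(\mathsf p_{b-1},\mathsf e_{b-1},\mathsf d_{b-1})$, of rate $3r$. The three ordinary pattern indices form $\mathsf e_b$.
\item The reversed block has cloud index $\mathsf j_b$ and pattern $\ul z(\mathsf p_b,\mathsf k_b)$. The rule for patterns with too many ones applies here too.
\item The four symbol words carry $(\mathsf j_{b+1},\mathsf d_b,\mathsf s_b)$. The rate of this string is $r+(3r-4\tau)+4(S-r)=4(S-\tau)$, as required.
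\item The four indices $w$ carry $\mathsf s_{b-1}$ and fresh bits of the relay, with total rate $4(S-r+R)$.
\end{itemize}
Thus the relay has decoded, by the end of frame $b-1$, everything it needs in frame $b$.

\textit{Decoding:} The analysis of the ordinary blocks is unchanged, because their indices are independent of their codebooks. Consider the reversed block. The index $\mathsf j_b$ depends only on $\mathsf f_b$, the transmitted pattern and the cloud centers. By Lemma~\ref{le:typ}(ii), the transmitted triple $(\ul z,\ul u,\ul x)$ is typical with high probability. All other patterns are independent of $(\ul u(\mathsf j_b),\ul x,\ul{\tilde z})$. Since
\[
I(Z;U,X,\tilde Z)=\kappa+\tau,
\]
the relay finds $(\mathsf p_b,\mathsf k_b)$ by Lemma~\ref{le:typ}(i). It finds the symbol word as before.

The sink tests the cloud centers for typicality with $\ul x$. Here we must allow for the dependence of $\mathsf j_b$ on the codebook. Fix a cloud index $j$, and let $\mathsf j_b^{(j)}$ be the outcome of the sender's search when entry $j$ is deleted from the codebook. If the original search succeeds and $\mathsf j_b\ne j$, then $\mathsf j_b=\mathsf j_b^{(j)}$. The word $\ul x(\mathsf j_b^{(j)},w)$ is independent of $\ul u(j)$. So the probability that the search succeeds and $j$ is a wrong index passing the test is at most $2^{-n(I(U;X)-\eta(\epsilon))}$. By the union bound, the sink finds $\mathsf j_b$, and with it $\mathsf f_b$. The search does not involve the relay words, so the sink finds $w$ as before.

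In frame $b+1$ the sink learns $\mathsf p_b,\mathsf e_b,\mathsf d_b$ and $\mathsf s_b$. The string $\mathsf k_b$ is not forwarded. The sink recovers it as the unique $\mathsf k$ for which $\ul z(\mathsf p_b,\mathsf k)$ is typical with $\ul u(\mathsf j_b)$. The wrong patterns are independent of $\ul u(\mathsf j_b)$ and $\mathsf k$ has rate $I(U;Z)$, so Lemma~\ref{le:typ}(i) applies again.

\textit{Control rate:} All patterns are functions of the strings $\mathsf p_b,\mathsf k_b,\mathsf e_b,\mathsf d_b$, $1\le b\le K$. By \eqref{eq:kappa} and $r\le1$, their rate per block is
\[
\frac{\kappa+3r}{4}\le\frac{\log3+2}{4}<0.9<\theta.
\]
The same limits as in the first scheme give (b).
\end{IEEEproof}

\begin{remark}
The reversed block combines covering as in \cite{GP80} with binning as in \cite{SW73}. Forwarding a bin index to create cooperation appears in \cite{KOP16}, and a transmitter selects the relay's codeword to match a state sequence in \cite{GPSO17}. Here the role of the state is played by the sender's own schedule, and the purpose is to lower the control rate at no cost in throughput.
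\end{remark}

We now assemble the code. For a common $q\ge3$, we have $\set R\subseteq\Ccut=\set C$ by Theorem~\ref{th:cut}.

Let $q=2$. If $S_{m-2}<\theta$, Lemma~\ref{le:timing} gives $\Pi_{m-1}(t_{m-1},1)$, and Lemma~\ref{le:low} applies with $j=m-1$. If $S_{m-2}\ge\theta$, we start from Lemma~\ref{le:tail}(b). As long as $S_l\ge\theta$, we have $1-t_{l+1}\le\theta$ by \eqref{eq:busy}, so Lemma~\ref{le:timing} turns $\Pi_{l+1}(t_{l+1},\theta)$ into $\Pi_l(t_l,\theta)$. We reach $\Pi_j(t_j,\theta)$ with $j=0$ or $S_{j-1}<\theta$. In the latter case, \eqref{eq:cut}, \eqref{eq:mono} and Lemma~\ref{le:low} finish the construction.

Finally, let the alphabets be arbitrary and let $R_l=0$ for $l\notin\{0,1,m-1\}$. For $m=2$, Lemma~\ref{le:tail}(a) is the claim. For $m\ge3$ we have $S_1=\dots=S_{m-2}$. Starting from Lemma~\ref{le:tail}(a), Lemma~\ref{le:timing} and \eqref{eq:mono} give $\Pi_l(t_l,S_1)$ down to $l=1$. Lemma~\ref{le:partial} with $\sigma=0$ then adds node $0$.

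\subsection{Converse}\label{sec:conv}
We adapt the converse of \cite{LKH10} to show that, for arbitrary alphabets,
\begin{equation}
\set C\subseteq\set R_k\qquad\text{for every }1\le k\le m-1.
\label{eq:outer}
\end{equation}
Take a sequence of codes for $\ul R\in\set C$, and put $U_{ki}=(X_k^{i-1},Y_k^{i-1})$. We write $W_{<k}$, $W_{\ge k}$ and $W_{\ne k}$ for the corresponding sets of messages. For $1\le k\le m$,
\begin{align}
nS_{k-1}-o(n)&\stackrel{(a)}{\le}I(W_{<k};Y_m^n|W_{\ge k})\nonumber\\
&\stackrel{(b)}{\le}\sum_{i=1}^nH(Y_{ki}|Y_k^{i-1},W_{\ge k})\nonumber\\
&\stackrel{(c)}{\le}\sum_{i=1}^nH(Y_{ki}|X_{ki},U_{ki}),\label{eq:c1}
\end{align}
and for $1\le k\le m-1$,
\begin{align}
nR_k-o(n)&\stackrel{(a)}{\le}I(W_k;Y_m^n|W_{\ne k})\nonumber\\
&\stackrel{(d)}{\le}\sum_{i=1}^nH(X_{ki}|X_k^{i-1},W_{\ne k})\nonumber\\
&\stackrel{(e)}{\le}\sum_{i=1}^nH(X_{ki}|U_{ki}).\label{eq:c2}
\end{align}
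The steps are justified as follows:
\begin{itemize}
\item (a) uses Fano's inequality and the independence of the messages;
\item (b) holds since $(Y_k^n,W_{\ge k})$ determines $Y_m^n$;
\item (c) holds since $(Y_k^{i-1},W_{\ge k})$ determines $X_k^i$;
\item (d) holds since $(X_k^n,W_{\ne k})$ determines $Y_m^n$;
\item (e) holds since $W_{<k}$ determines $X_{k-1}^n$, so that $(X_k^{i-1},W_{<k})$ determines $Y_k^{i-1}$.
\end{itemize}

Now fix a relay $k$ and a possible value $(x^{i-1},y^{i-1})$ of $U_{ki}$. This value occurs if and only if
\begin{itemize}
\item $f_{kj}(W_k,y^{j-1})=x_j$ for all $j<i$, and
\item $X_{k-1,j}=y_j$ for all $j<i$ with $x_j=\N$.
\end{itemize}
The first condition involves only $W_k$, and the second only $W_{<k}$. Hence $W_k$ and $W_{<k}$ are independent given $U_{ki}$. Since $X_{ki}$ is a function of $(W_k,U_{ki})$, we obtain the Markov chain $X_{k-1,i}-U_{ki}-X_{ki}$.

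Let $Q$ be an independent uniform time index. Put $U=(Q,U_{kQ})$, $X_l=X_{lQ}$ and $t_l=\Pr[X_l\ne\N]$. Dropping the auxiliary variables in \eqref{eq:c1}, for every link, gives \eqref{eq:cut} and \eqref{eq:k3} up to $o(1)$. At relay $k$, the bounds \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:AB} give \eqref{eq:k0}--\eqref{eq:k2} up to $o(1)$. Reduce $(A,B)$ to four values and pass to a convergent subsequence of the parameters. This proves \eqref{eq:outer}, and the case $k=m-1$ completes the proof of Theorem~\ref{th:main}.\hfill\IEEEQED

\section{An Arbitrary Relay is the Second Source}
\begin{theorem}\label{th:two}
Let all nodes have $q\ge1$ transmission symbols, and let the sources be node $0$ and relay $k$, $1\le k\le m-1$. The capacity region equals the cut-set region if and only if
\[
k=1,\quad\text{or}\quad q\ge3,\quad\text{or}\quad q=2\text{ and }k\le m-2.
\]
For $q=1$, every point of the cut-set region with $R_0\le(\sqrt5-1)/2$ is achievable.
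\end{theorem}
\begin{IEEEproof}
Let \eqref{eq:cut} hold and put $S=R_0+R_k$. Lemma~\ref{le:timing} and \eqref{eq:mono} give $\Pi_l(t_l,\min\{1,S\})$ for $l=m-1,\dots,k$. Lemma~\ref{le:low} now proves the last claim. For $k=1$, Lemma~\ref{le:partial} with $\sigma=0$ recovers \cite[Th.~1]{LKH10}. The case $q\ge3$ is Theorem~\ref{th:cut}. If $q=2$ and $k\le m-2$, then $R_{m-1}=0$, and the choice $U=X_{m-1}$ reduces \eqref{eq:region} to the cut-set conditions.

In the remaining cases $k\ge2$. Put $\alpha=q/(2q+1)$, so that $\rho(1-\alpha)=\alpha$ and $\phi(\alpha,\alpha)=(1-\alpha)L$. Let $R_0=(1-\alpha)L$. We claim that, for any parameters that place $\ul R$ in $\set R_k$,
\begin{equation}
t_k\ge\alpha\ \Rightarrow\ R_k\le\alpha\log q.
\label{eq:rigid}
\end{equation}
Indeed, $R_0=S_{k-2}\le(1-t_{k-1})L$ gives $\E A\le\alpha$. Next,
\[
R_0\le\E[(1-B)g(A)]\le(1-t_k)L\le R_0.
\]
So $t_k=\alpha$, and $A=\rho$ almost surely on $\{B<1\}$. It follows that
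\[
\alpha\ge\E A\ge\rho\Pr[B<1]\ge\rho\,\E[1-B]=\alpha.
\]
Thus $B\in\{0,1\}$ almost surely, and \eqref{eq:k2} gives \eqref{eq:rigid}.

Let $q=2$ and $k=m-1$, so that $\alpha=2/5$. The point
\begin{equation}
R_0=\tfrac35\log3,\qquad R_{m-1}=g(\tfrac25)-\tfrac35\log3>0.419
\label{eq:point}
\end{equation}
satisfies \eqref{eq:cut} with $t_l=2/5$ for all $l<m$. If it were achievable, \eqref{eq:outer} and \eqref{eq:k3} would force $t_{m-1}\ge2/5$. Then \eqref{eq:rigid} would give $R_{m-1}\le0.4$, a contradiction.

Let $q=1$, so that $\alpha=1/3$ and $R_0=2/3$. For $S>0$, the inequality $\phi(s,t)\ge S$ has a solution $s$ if and only if $t\le1-S$. The least solution is
\[
\psi_S(t)=(1-t)\,h^{-1}\!\left(\frac{S}{1-t}\right),
\]
where $h^{-1}$ takes values in $[0,1/2]$. This function is continuous. It is strictly increasing in $S$ and $t$, because $h^{-1}$ is increasing and strictly convex with $h^{-1}(0)=0$. Put $t_m(S)=0$ and $t_l(S)=\psi_S(t_{l+1}(S))$ for $l=m-1,\dots,k$. These numbers increase as $l$ decreases.

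Since $\psi_{2/3}(1/3)=1/3$, we have $t_k(2/3)<1/3$. The values $S\ge2/3$ for which $t_k(S)$ is defined form a closed interval $[2/3,\bar S]$. At its right end, $t_{l+1}(\bar S)=1-\bar S$ for some $l\ge k$, and so $t_k(\bar S)\ge t_l(\bar S)=\bar S/2\ge1/3$. By continuity, $t_k(S^*)=1/3$ for some $S^*>2/3$.

The point $(R_0,R_k)=(2/3,S^*-2/3)$ satisfies \eqref{eq:cut}, with $t_l=1/3$ for $l\le k$ and $t_l=t_l(S^*)$ for $l>k$. By induction from the sink, every solution of \eqref{eq:cut} for this point has $t_k\ge1/3$. If the point were achievable, \eqref{eq:outer} and \eqref{eq:rigid} would give $R_k=0$, a contradiction.
\end{IEEEproof}

\begin{example}\label{ex:corr}
Let $q=2$ and $m\ge3$. Let $X_0$ be uniform and independent of the other inputs. Let $X_1,\dots,X_{m-1}$ be the stationary Markov chain in which a node is idle if its predecessor transmits, and uniform on $\{0,1,\N\}$ otherwise. Each relay then transmits with probability $2/5$. For $U=X_{m-2}$ and $1\le l\le m-1$ we get
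\[
H(Y_l|X_l)=H(Y_m|U)=\tfrac35\log3,\qquad H(Y_m)=g(\tfrac25).
\]
So the region stated in \cite[Th.~2]{LKH10} contains the point \eqref{eq:point}, which is not achievable. This justifies Remark~\ref{re:corr}.
\end{example}

\section{Discussion}
The proofs compare two rates. One is the control rate needed to predict the downstream schedules, which is at most one bit per use. The other is the load up to which the upstream nodes can afford incomplete prediction. For $q\ge3$ the second is at least the first. For $q=2$ this becomes true once the reversed blocks have lowered the control rate, and the only possible loss against the cut-set bound arises at the last relay.

Two cases are left open. For $q=1$ and a source $k$ with $2\le k\le m-2$, Theorem~\ref{th:two} determines the part of the two-source region with $R_0\le(\sqrt5-1)/2$ and shows that the cut-set bound fails at $R_0=2/3$. We do not know the exact boundary above $(\sqrt5-1)/2$. Our reversed block does not apply there, since it announces the relay's cloud center through symbol values. Unequal alphabets are also open in general, when some node before the last relay has fewer than three transmission symbols and some relay other than the first and the last is a source. In both cases, \eqref{eq:outer} gives the outer bound $\bigcap_k\set R_k$.

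\begin{thebibliography}{12}
\bibitem{kra04} G.~Kramer, ``Models and theory for relay channels with receive constraints,'' in \emph{Proc. 42nd Allerton Conf. Commun., Control, and Computing}, 2004.
\bibitem{kra07} G.~Kramer, ``Communication strategies and coding for relaying,'' in \emph{Wireless Communications}, IMA Vol. Math. Appl., vol.~143. Springer, 2007, pp.~163--175.
\bibitem{VWL07} S.~Vijayakumaran, T.~F. Wong, and T.~M. Lok, ``Capacity of the degraded half-duplex relay channel,'' preprint, 2007.
\bibitem{LHK08} T.~Lutz, C.~Hausl, and R.~K\"otter, ``Coding strategies for noise-free relay cascades with half-duplex constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008, arXiv:0801.1141.
\bibitem{LHK12} T.~Lutz, C.~Hausl, and R.~K\"otter, ``Bits through deterministic relay cascades with half-duplex constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~1, 2012, arXiv:0906.1599.
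\bibitem{KL13} F.~R. Kschischang and T.~Lutz, ``A constrained coding approach to error-free half-duplex relay networks,'' \emph{IEEE Trans. Inf. Theory}, 2013, arXiv:1112.2892.
\bibitem{LKH10} T.~Lutz, G.~Kramer, and C.~Hausl, ``Capacity for half-duplex line networks with two sources,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010, pp.~2393--2397. Statements are quoted from arXiv:1006.0871.
\bibitem{EK11} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{GP80} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31, 1980.
\bibitem{SW73} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.
\bibitem{KOP16} R.~Kolte, A.~\"Ozg\"ur, and H.~Permuter, ``Cooperative binning for semideterministic channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016, arXiv:1508.05149.
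\bibitem{GPSO17} I.~B. Gattegno, H.~H. Permuter, S.~Shamai, and A.~\"Ozg\"ur, ``Cooperative binning for semi-deterministic channels with non-causal state information,'' arXiv:1703.08099, 2017.
\end{thebibliography}

\end{document}
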